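# How Much Memory Does It Take to Beat Optimal Importance Sampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive importance samplers for SGD and SGLD evaluate one gradient per iteration, store one number per example, and return an unbiased estimate. El Hanchi and Stephens bounded their dynamic regret, the variance in excess of the best sampling distribution at each step, by $O(T^{2/3})$ for SGD and $O(T^{5/6})$ for SGLD with $1/t$ step-sizes. We determine when an arbitrary unbiased one-gradient estimator with limited memory can go below this benchmark. Suppose $N$ gradients in $\mathbb R^d$ have norm at most $G$ and can drift by $\eta$ during one pass over the data. Over a wide range of budgets, the optimal variance with $b$ bits per example is $\Theta(N^2\min\{G^2,(d\eta/b)^2\})$. While $b\ll d\eta/G$, the benchmark cannot be improved in the worst case, even by a constant factor. Past that threshold it can be beaten. With $1/t$ step-sizes, an explicit estimator storing $O(\log d)$ bits per example and a few vectors has *total* variance $O(1)$ for SGD and $O(\log^3T)$ for SGLD. For a single step, we obtain the trade-off with its exact constant.

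## 1 Introduction

Consider a finite sum $f=\sum_{i=1}^Nf_i$ on $\mathbb R^d$, with $N,d\ge2$, in which every $\nabla f_i$ is bounded by $G$ and $L$-Lipschitz. Stochastic gradient descent (SGD) and stochastic gradient Langevin dynamics (SGLD) are the cases $\tau=0$ and $\tau=1$ of

$$x_{t+1}=x_t-\alpha_t\hat g^t+\tau\xi_t,\qquad \xi_t\sim\mathcal N(0,2\alpha_tI_d).\tag{1}$$

Write $g_i^t=\nabla f_i(x_t)$ and $g^t=\sum_ig_i^t$. Let $V_t$ be the expectation of $\|\hat g^t-g^t\|^2$ given the past.

Importance sampling draws $I_t\sim p^t$ and returns $\hat g^t=g^t_{I_t}/p^t_{I_t}$. The best distribution is $p_i^t\propto\|g_i^t\|$. Its variance and the associated dynamic regret are

$$V_t^*=\Big(\sum_{i=1}^N\|g_i^t\|\Big)^2-\|g^t\|^2,\qquad \mathrm{Regret}_D(T)=\sum_{t=1}^T(V_t-V_t^*).$$

The Avare sampler of El Hanchi and Stephens [1] remembers the last observed norm of each gradient. With $1/t$ step-sizes, its expected dynamic regret is $O(T^{2/3})$ for SGD and $O(T^{5/6})$ for SGLD.

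Other unbiased estimators go far below $V_t^*$. SAGA [2] does so by storing $N$ vectors, and SVRG [3] by evaluating a second gradient. Importance sampling is attractive because it pays neither price. We ask whether $V_t^*$ is the true limit for estimators that pay neither.

The answer depends on the distance the iterates can travel in one pass over the data, which is of order

$$r_t=N^2G\alpha_t+\tau\sqrt{Nd\alpha_t}.\tag{2}$$

We prove three results.

- **The benchmark can be beaten with memory comparable to Avare's.** An explicit estimator with $O(d)$ overhead per step has total variance $O(1)$ for SGD and $O(\log^3T)$ for SGLD. Its regret is therefore $-\Omega(T)$ whenever $V_t^*$ stays bounded away from zero (Theorem 1, Corollary 1).
- **This takes about $dLr_t/G$ bits per example.** With fewer, no estimator improves on $V_t^*$ by a constant factor in the worst case. With $b$ bits above this threshold, the optimal variance is of order $(NLr_t\,d/b)^2$ (Theorem 2, Corollary 2).
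- **The one-step trade-off has an exact form.** Under drift $\eta$, spending $b$ bits on an example of norm $a$ reduces its effective norm to $D$, where $D^{-2}=a^{-2}+(b\ln2)^2/(2d^2\eta^2)$ (Theorem 3).

Throughout, "unbiased" means exactly unbiased conditionally on the past, as importance sampling and SAGA are. Our lower bounds measure the price of this property.

## 2 Related work

Namkoong et al. [4], Salehi et al. [5] and Borsos et al. [6] cast the choice of $p^t$ as a bandit problem. Dynamic comparators are studied in [1] and by Zhao et al. [7]. El Hanchi and Stephens [8] asked for variance reduction with one gradient per step, and showed that a table of norms lowers the noise term of SGD to the importance sampling optimum. All these methods reweight the sampled gradient, so their dynamic regret is non-negative.

Among control variate methods, $k$-SVRG [9] and SILAGE [10] use intermediate amounts of memory, but they evaluate components at two points. Memory lower bounds in convex optimization [11, 12] concern the number of queries needed to minimize a function. The closest variance lower bound we know is that of Godambe and Joshi [13] in survey sampling. It covers estimators that are unbiased for every population and have no record of the realized one. The first step of our Lemma 4 is a local version of their argument.

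Our estimator uses *consistent rounding*. Dunkelman et al. [14] showed that $\log_2(d+1)$ bits of side information let two nearby vectors be rounded to the same point. Hoza and Klivans [15] and Vander Woude et al. [16] study closely related partitions. The shifted grids of Lemma 2(a) come from this literature, and [14, 16] prove lower bounds by inflating cells. Decoding from a nearby vector goes back to Wyner and Ziv [17], and Davies et al. [18] use it to communicate gradients with $\Omega(d)$ bits each. Our optimal codes use the Gaussian rounding of Karger, Motwani and Sudan [19]. Our packing argument follows Blichfeldt [20] and Rankin [21].

We know of no earlier use of these tools to remove the SAGA table, or to bound the variance of estimators with limited memory.

## 3 Algorithm

### 3.1 High level ideas

For any vectors $q_1,\dots,q_N$ fixed before $I_t$ is drawn, the estimator

$$\hat g^t=S+\frac{g^t_{I_t}-q_{I_t}}{p^t_{I_t}},\qquad S=\sum_{i=1}^Nq_i,\tag{3}$$

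is unbiased, and its variance is at most $\sum_i\|g_i^t-q_i\|^2/p_i^t$. SAGA takes $q_i$ to be an old gradient $h_i$ and stores it.

However, $q_i$ is needed only when we already hold $g_i^t$, which is close to $h_i$. So let $q_i$ be a *rounding* of $h_i$, store only $S$, and recover $q_i$ by rounding $g_i^t$. This fails if $h_i$ is near the boundary of a rounding cell. We therefore keep several rounding maps, and remember for each example one map that is safe for it.

**Definition 1.** An *$(\eta,D)$-code* for a set $A\subset\mathbb R^d$ is a finite family of maps $Q_j:\mathbb R^d\to\mathbb R^d$ with the following property. Every $h\in A$ has a *tag* $j$ such that $\|Q_j(h)-h\|\le D$ and $Q_j$ is constant on the closed ball of radius $\eta$ around $h$.

### 3.2 Explicit form

Divide time into epochs starting at $t_1=1$ and $t_{k+1}=t_k+\lceil8N+16\ln t_k\rceil$. Put $n_k=t_{k+2}-t_k$ and

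$$R_k=4NG\alpha_{t_k}n_k+5\tau\sqrt{\alpha_{t_k}n_k(d+\ln t_k)},\qquad\eta_k=2LR_k.$$

For each $k$, take an $(\eta_k,\rho\eta_k)$-code for the ball of radius $G$, where $\rho\ge1$. Round its outputs to the lattice $(\eta_k/\sqrt d)\mathbb Z^d$, so that their sums can be stored exactly.

The *tagged estimator* builds table $k$ during epoch $k$ and uses it during epoch $k+1$.

1. **Sample.** Each epoch starts with a pointer $i=1$. While $i\le N$, let $p^t$ be the equal mixture of the point mass at $i$ and the uniform distribution. Afterwards, let $p^t$ be uniform. Draw $I_t\sim p^t$ and evaluate $g^t_{I_t}$.
2. **Record.** If $I_t=i$, save the tag of $g_i^t$ in the new table, add the rounded vector to that table's sum, and advance the pointer.
3. **Estimate.** At time $t$ in epoch $k+1$, call table $k$ *valid* if it is complete, $3\rho\eta_k\le G$, and $\|x_s-x_{t_k}\|\le R_k$ for all $t_k\le s\le t$. If it is valid, compute $q_{I_t}$ by applying the tagged map to $g^t_{I_t}$, and return (3). Otherwise, and throughout the first epoch, return $g^t_{I_t}/p^t_{I_t}$.

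### 3.3 Implementation details

An implementation holds two tags per example, two sums and two past iterates. It remains to choose the codes. Define

$$D(a,w)=(a^{-2}+w^2)^{-1/2}.$$

The next two lemmas are proved in Appendix A. From here on, $C$ denotes a sufficiently large universal constant.

**Lemma 1.** Let $w\ge0$ and $0<\eta\le a/4$. Put $\epsilon=(1+1/d)\eta/a$ and $\lambda=\epsilon(aw+d^{-1/2})/\sqrt{1-\epsilon^2}$. The sphere of radius $a$ in $\mathbb R^d$ has an $(\eta,D(a,w)+\eta)$-code whose number of maps is at most

$$9d\ln(3da/\eta)\,\exp\big(\sqrt2\,d\lambda+d\lambda^2/2\big).$$

**Lemma 2.** For every $\eta>0$, the ball of radius $G$ in $\mathbb R^d$ has:

(a) an $(\eta,3d^{3/2}\eta)$-code with $d+1$ maps, for which tagging and rounding take $O(d)$ operations;

(b) an $(\eta,102\,\eta d/b)$-code with at most $2^b$ maps, whenever $C\log_2\big(d\log_2(d(2+G/\eta))\big)\le b\le d$.

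## 4 Theory

The first two assumptions below are those of [1]. The third holds for the step-sizes $E/(F+t-1)^\beta$ considered there, and for constant step-sizes. Proofs for this section are in Appendix B.

**Assumption 1.** $\|\nabla f_i(x)\|\le G$ for all $i$ and $x$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** The sequence $\alpha_t>0$ is non-increasing, and $t\alpha_t$ is non-decreasing.

A *rule* consists of a distribution $p$ on $[N]$ and a possibly randomized map from $(I,g_I)$ to an output $\hat g$. It is applied to $(g_1,\dots,g_N)$ by drawing $I\sim p$. All maps in this paper are Borel.

**Definition 2.** An *estimator with $B$ bits* has a list of at most $2^B$ rules for each time $t$ and each value of a random seed $\omega$. At time $t$ it selects one rule, as an arbitrary function of $\omega$, the iterates so far, and its past queries, answers and outputs. It applies that rule to $(g_i^t)_i$ with fresh randomness. It is *unbiased* if, on every instance satisfying Assumptions 1 and 2, the mean of $\hat g^t$ given $\omega$ and the past is almost surely $g^t$.

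This covers every one-gradient algorithm whose state, including any copy of $x_t$ that it reads, fits in $B$ bits. Computation is unrestricted. We write

$$\nu=\min\{N,d\},\qquad\Lambda_t=\log_2\big(Nd\,(2+G/(Lr_t))\big).$$

Here $\Lambda_t=O(\log t)$ plays the role of the word length.

**Theorem 1.** Under Assumptions 1–3, the tagged estimator is unbiased and always satisfies $V_t\le2N^2G^2$. For $t\ge40N$,

$$\mathbb E V_t\le C\,(N\rho Lr_t)^2\Big(1+\frac{\ln t}{\nu}\Big)^2+\frac{CN^2G^2e^{-\nu}}{t^2}.\tag{4}$$

It can be run in either of two ways:

(a) with $\rho=3d^{3/2}$, using $N\log_2(d+1)+3d\Lambda_t$ bits at time $t$ and $O(d)$ operations per step;

(b) with $\rho=204\,d/b$, using $Nb$ bits up to time $T$, whenever $C(\log_2(d\Lambda_T)+d\Lambda_T/N)\le b\le d$.

Summing (4) over $t$ gives our comparison with [1].

**Corollary 1.** For $\alpha_t=E/(F+t-1)$ with $F\ge1$, the estimator in (a) satisfies

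$$\mathbb E\,\mathrm{Regret}_D(T)\le-\sum_{t=1}^T\mathbb EV_t^*+\begin{cases}O(1)&\text{for SGD},\\O(\log^3T)&\text{for SGLD}.\end{cases}$$

We now show that the factor $d/b$ is unavoidable. The reason is that every unbiased rule implicitly performs consistent rounding, and a single rounding map can serve only a small part of the sphere.

Fix $\eta>0$. Call $h$ *stable* for a map $Q$ if $Q=Q(h)$ almost everywhere on the open ball of radius $\eta$ around $h$. Let $\|h\|=a$. If $h$ is stable and $\|h-Q(h)\|<a$, define $w_Q(h)\in(0,\infty]$ by $\|h-Q(h)\|=D(a,w_Q(h))$. Otherwise set $w_Q(h)=0$.

**Lemma 3.** Let $d\ge3$, and let $h$ be uniform on the sphere of radius $a$ in $\mathbb R^d$. For every map $Q$,

$$\mathbb E\big(1+\sqrt2\,\eta\,w_Q(h)\big)^{d-2}\le(d+1)\,e^{(d-2)\eta^2/a^2}.$$

*Proof outline.* Push each stable point about $\sqrt2\eta$ away from its rounded value. The left side measures how much this expands area. Different cells are $2\eta$ apart, which forces their images to overlap at most $d$ times. ∎

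Call a rule *locally unbiased at $(h,i)$* if $\mathbb E\hat g=\sum_jg_j$ holds for $g=h=(h_1,\dots,h_N)$, and for almost every $g$ obtained from $h$ by moving $h_i$ by less than $\eta$.

**Lemma 4.** Let $d\ge3$, and let $h_1,\dots,h_N$ be independent and uniform on spheres of radii $a_i\in[a_-,a_+]$. Fix a list of at most $2^{Nb}$ rules, and set

$$\kappa=\frac{b\ln2+\ln(d+1)+1+\frac dN\ln(1+2Na_+/\eta)}{d-2}+\frac{\eta^2}{a_-^2}.$$

With probability at least $1-e^{-N}$, every rule in the list admits numbers $w_i\ge0$ such that

$$\frac1N\sum_{i=1}^N\ln(1+\sqrt2\,\eta w_i)\le\kappa,\qquad\sqrt V\ge\sum_{i\in U}D(a_i,w_i)-\eta.\tag{5}$$

Here $V$ is the mean squared error of the rule on input $h$, and $U$ is the set of $i$ such that the rule is locally unbiased at $(h,i)$.

To apply this along the trajectory (1), we use the random linear instance

$$f_i(x)=\langle(a_i,h_i),x\rangle,\tag{6}$$

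where the $h_i$ are independent and uniform on spheres of radii $a_i$ in $\mathbb R^{d-1}$. The estimator may know the $a_i$. On this instance,

$$V_t^*=\Big(\sum_ia_i\Big)^2-\Big\|\sum_ih_i\Big\|^2\le\Big(\sum_ia_i\Big)^2.$$

**Theorem 2.** For every $\delta\in(0,1/2]$ and $K\ge1$ there is $c>0$ such that the following holds for SGD and SGLD under Assumption 3. Suppose

$$a_i\in[\delta G,G/2],\qquad N\le t\le e^{c\nu},\qquad\log_2d+d\Lambda_t/N\le b\le cd.$$

Run an unbiased estimator with $Nb$ bits on (6), and suppose $\mathbb EV_s\le KN^2G^2$ for all $s<t$. Then

$$\mathbb EV_t\ge\min\Big\{(1-\delta)\Big(\sum_ia_i\Big)^2,\ \ c\,\Big(\frac db\,NLr_t\Big)^2\Big\}.$$

Expectations include the draw of the instance.

The hypothesis on earlier steps excludes only estimators that do $K$ times worse than the worst case of uniform sampling.

*Proof outline.* Most $f_i$ have never been queried within distance of order $r_t$ from $x_t$. A bump hidden there can change $g_i^t$ by order $Lr_t$ without changing the past. The current rule must therefore be locally unbiased, and Lemma 4 applies. ∎

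Combining Theorem 1(b), with $T=t$, and Theorem 2 determines the optimal variance.

**Corollary 2.** There are universal constants $c,C$ such that the following holds. Suppose $40N\le t\le e^{c\nu}$ and $C(\log_2(d\Lambda_t)+d\Lambda_t/N)\le b\le cd$. Among unbiased estimators with $Nb$ bits whose variance never exceeds $2N^2G^2$, the smallest worst-case value of $\mathbb EV_t$ is

$$\Theta\Big(N^2\min\Big\{G^2,\ \Big(\frac db\,Lr_t\Big)^2\Big\}\Big),$$

up to the exponentially small last term of (4).

For example, take SGD with $\alpha_t=E/t$. The drift over one pass falls below $G$ at time of order $LEN^2$. Within the range of the corollary, the benchmark of [1] nevertheless remains unbeatable until time of order $LEN^2d/b$. For SGLD, the latter time increases by $L^2ENd^3/(Gb)^2$.

## 5 An exact law for a single step

We now isolate one use of the table. The norms $a=(a_1,\dots,a_N)$ are known for free, and a list of at most $2^{Nb}$ rules is fixed. An encoder sees old gradients with $\|h_i\|=a_i$ and selects a rule. That rule must be unbiased for every $g$ with $\max_i\|g_i-h_i\|\le\eta$.

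Let $V(a,\eta,b)$ be the infimum, over lists and encoders, of the worst-case variance over such $h$ and $g$. Define

$$\Psi(a,\beta)=\min\Big\{\frac1N\sum_iD(a_i,w_i)\ :\ w_i\ge0,\ \frac1N\sum_iw_i\le\beta\Big\}.$$

**Theorem 3.** Let $d\to\infty$, with $b=o(d)$ and $\log d+(d/N)\log(Nd)=o(b)$. Suppose that the $a_i$ and

$$\beta=\frac{b\ln2}{\sqrt2\,d\eta}$$

remain in a fixed compact subset of $(0,\infty)$. Then

$$V(a,\eta,b)=(1+o(1))\,N^2\,\Psi(a,\beta)^2.$$

The proof is in Appendix C. The optimum is attained by importance sampling applied to rounding residuals, with probabilities asymptotically proportional to $D(a_i,w_i)$. At $\beta=0$, the formula gives $(\sum_ia_i)^2$, the optimal cost in [1].

When all $a_i=1$, the function $\Psi$ tends to the convex envelope of $(1+\beta^2)^{-1/2}$. This envelope is linear up to $\beta=\sqrt\varphi$, where $\varphi$ is the golden ratio. A small budget should therefore be concentrated on a subset of the examples.

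## 6 Limitations

Exact unbiasedness is essential to the lower bounds: the biased estimate $\sum_ih_i$ has error at most $N\eta$ and occupies one vector. Theorem 2 also uses unbiasedness on the whole class of [1], which includes non-convex functions. It does not apply to structured classes such as generalized linear models, where SAGA needs only scalars.

The codes of Lemma 2(b) are not computationally efficient, and the explicit code loses about $\sqrt d$ in $\rho$. Corollary 1 goes outside pure importance sampling, so it does not improve the regret bounds within that class. We leave the trade-off for mini-batches open, and we report no experiments.

## Broader Impact

This work is theoretical. It may help decide whether limited memory is better spent on gradient norms or on control variates.

## Appendix A Algorithm

### A.1 Proof of Lemma 1

Define $\theta\in(0,\pi/2]$ by $\cot\theta=aw$, so that $D(a,w)=a\sin\theta$. Let $\bar\Phi$ be the standard Gaussian tail, and put

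$$z=\sqrt d\cot\theta,\qquad\epsilon'=\frac{\epsilon}{\sqrt{1-\epsilon^2}},\qquad A=e^{\sqrt2d\lambda+d\lambda^2/2},\qquad n=\Big\lceil\frac1{2A\bar\Phi(z)}\Big\rceil.$$

Note that $(z+1)\epsilon'=\sqrt d\,\lambda$.

**One random map.** Draw $y_1,\dots,y_n$ independently from $\mathcal N(0,I_d)$. Set $Q(g)=a\cos\theta\;y_k/\|y_k\|$, where $k$ is the first maximizer of $\langle g,y_k\rangle$.

Fix $h$ on the sphere, and write $y_k=\zeta_kh/a+v_k$ with $v_k\perp h$. Call $k$ a *candidate* if $\zeta_k\ge z$ and $\|v_k\|^2\le d$. This has probability at least $\bar\Phi(z)/2$, since the median of $\chi^2_{d-1}$ is below $d$. Say that $l\ne k$ *blocks* $k$ if $\zeta_l\ge\zeta_k-\epsilon'\|v_k-v_l\|$.

Suppose $k$ is an unblocked candidate. Then $\zeta_k-\zeta_l>\epsilon\|y_k-y_l\|$ for every $l\neq k$. So $k$ is the unique maximizer on the closed ball of radius $\epsilon a$ around $h$, and $Q$ is constant there. The angle between $y_k$ and $h$ is at most $\theta$, which gives $\|Q(h)-h\|\le a\sin\theta$. In this case we say that $Q$ *serves* $h$.

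The Gaussian hazard rate is at most $z+1$ on $(-\infty,z]$. Hence $\bar\Phi(z-u)\le e^{(z+1)u}\bar\Phi(z)$ for $u\ge0$. Given a candidate $y_k$, the variable $\|v_k-v_l\|$ is a 1-Lipschitz function of $v_l$, has mean at most $\sqrt{2d}$, and is independent of $\zeta_l$. Gaussian concentration gives

$$\mathbb P(l\text{ blocks }k\mid y_k)\le\bar\Phi(z)\,\mathbb E\big[e^{\sqrt d\lambda\|v_k-v_l\|}\mid y_k\big]\le A\bar\Phi(z).$$

Since $(n-1)A\bar\Phi(z)\le1/2$, a candidate is unblocked with probability at least $1/2$. At most one index is unblocked. Thus $Q$ serves $h$ with probability at least $n\bar\Phi(z)/4\ge1/(8A)$.

**Covering the sphere.** Take an $(\eta/d)$-net of the sphere with at most $(3da/\eta)^d$ points. Draw $\lceil8Ad\ln(3da/\eta)\rceil$ independent maps. By a union bound, with positive probability every net point is served by one of them.

Fix such a family, and tag each $h$ with a map serving its nearest net point. As $\epsilon a=\eta+\eta/d$, that map is constant within distance $\eta$ of $h$. Its error at $h$ is at most $D(a,w)+\eta/d$. ∎

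### A.2 Proof of Lemma 2

(a) For $j=0,\dots,d$, shift the cubic grid of side $3(d+1)\eta$ by $3j\eta(1,\dots,1)$. Let $Q_j$ return the centre of the cell.

In each coordinate, walls of different grids are at least $3\eta$ apart. So each coordinate of $h$ is within $\eta$ of a wall of at most one grid. The $d$ coordinates rule out at most $d$ grids, and one scan finds a remaining one. The error is at most $\frac32(d+1)\sqrt d\,\eta\le3d^{3/2}\eta$.

(b) If $\eta\ge Gb/(100d)$, use the single map $Q=0$. Otherwise, let $P$ be the projection onto the ball, and put

$$\iota(y)=\big(Py,\sqrt{2G^2-\|Py\|^2}\big).$$

This is a $\sqrt2$-Lipschitz map into the sphere of radius $\sqrt2G$ in $\mathbb R^{d+1}$. Apply Lemma 1 to that sphere, with tolerance $\sqrt2\eta$ and $w=b/(100d\eta)$. Compose each map with $\iota$ and drop the last coordinate.

The error is at most $1/w+\sqrt2\eta\le102\,\eta d/b$. Moreover,

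$$\lambda\le\frac{2\eta}G(\sqrt2Gw+1)\le\frac b{20d}.$$

The exponential factor in Lemma 1 is therefore at most $e^{4d\lambda}\le2^{b/2}$. The other factor is at most $2^{b/2}$ by the hypothesis on $b$. ∎

## Appendix B Theory

### B.1 Proof of Theorem 1

**Unbiasedness.** Suppose table $k$ is valid at time $t$, and let $h_i$ be the gradient recorded for example $i$. It was evaluated within $2R_k$ of $x_t$, so $\|g_i^t-h_i\|\le\eta_k$. The tagged map thus returns exactly the vector $q_i$ that was added to $S$. Validity is determined by the past, so (3) is unbiased. Including the lattice rounding,

$$\|g_i^t-q_i\|\le\eta_k+\rho\eta_k+\eta_k/2\le3\rho\eta_k\le G.$$

Without a valid table, the estimator is (3) with all $q_i=0$.

In both cases $p_i^t\ge1/(2N)$ and $\|g_i^t-q_i\|\le G$. This gives $V_t\le2N^2G^2$, $\|S\|\le2NG$ and $\|\hat g^t\|\le4NG$.

**Variance.** Let $t\ge40N$. Since $t_3\le40N$, the time $t$ lies in an epoch $k+1$ with $k\ge2$. For such $k$ we have $t_{k+1}\le5t_k$. Hence $t\le25t_k$, and Assumption 3 gives $\alpha_{t_k}\le25\alpha_t$. Also $n_k\le C(N+\ln t)$, so

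$$\eta_k\le CLr_t(1+\ln t/\nu).$$

If table $k$ is complete and the distance test holds, then $V_t\le18N^2\rho^2\eta_k^2$. This remains true when $3\rho\eta_k>G$, because $V_t\le2N^2G^2$. It remains to bound the two failure probabilities.

Until the table is complete, the pointer advances with probability at least $1/2$ at each step. By Hoeffding's inequality, the table is incomplete with probability at most $e^{-(t_{k+1}-t_k)/8}\le e^{-N}t_k^{-2}$.

Over epochs $k$ and $k+1$, the gradient steps move the iterate by at most $4NG\alpha_{t_k}n_k$. By Lévy's maximal inequality and Gaussian concentration, all partial sums of the noise have norm at most

$$\sqrt{2\alpha_{t_k}n_k}\,\big(\sqrt d+\sqrt{2d+4\ln t_k}\big)\le5\sqrt{\alpha_{t_k}n_k(d+\ln t_k)},$$

except with probability $2e^{-d}t_k^{-2}$. Using $V_t\le2N^2G^2$ on the failure events proves (4).

**Memory.** The rule at time $t$ is determined by the pointer, the validity bit and, for a valid table, the tags and $S$. Each coordinate of $S$ takes at most $1+4NG\sqrt d/\eta_k$ values, and $\eta_k\ge Lr_t$. So everything except the tags fits in $3d\Lambda_t$ bits. Part (a) now follows from Lemma 2(a). Part (b) follows from Lemma 2(b), applied with $b/2$. ∎

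### B.2 Proof of Lemma 3

By scaling, take $a=1$. Let $\sigma$ be the uniform probability measure on the sphere, and write $w=w_Q$.

Stable points with different values of $Q$ are at least $2\eta$ apart, since otherwise their balls would overlap in positive measure. So $Q$ takes finitely many values $q_1,\dots,q_n$ on $\{w>0\}$. Let $A_1,\dots,A_n$ be the corresponding subsets of $\{w>0\}$.

For $h\in A_j$ we have $\|h-q_j\|<1$. Hence $q_j\ne0$, and the angle $\theta$ between $h$ and $q_j$ is acute. Since $\sin\theta\le\|h-q_j\|$, we get $\cot\theta\ge w(h)$. Discard the finitely many points with $\theta=0$.

Put $s=\arctan(\sqrt2\eta)$. Let $T_j$ move each $h\in A_j$ through angle $s$ along the great circle leading directly away from $q_j/\|q_j\|$. As $\theta+s<\pi$, this map is injective. In polar coordinates, its Jacobian is

$$\Big(\frac{\sin(\theta+s)}{\sin\theta}\Big)^{d-2}=\frac{(1+\sqrt2\eta\cot\theta)^{d-2}}{(1+2\eta^2)^{(d-2)/2}}.$$

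Suppose $y=T_j(h_j)$ for several indices $j$. Then $h_j=y\cos s+u_j\sin s$ for unit vectors $u_j\perp y$, and

$$\|u_j-u_l\|\ge2\eta/\sin s>\sqrt2\qquad(j\ne l).$$

The $u_j$ thus have pairwise negative inner products. A space of dimension $d-1$ contains at most $d$ such vectors, so $\sum_j\sigma(T_jA_j)\le d$. By change of variables,

$$\int_{\{w>0\}}(1+\sqrt2\eta w)^{d-2}\,d\sigma\le d\,(1+2\eta^2)^{(d-2)/2}\le d\,e^{(d-2)\eta^2}.$$

The set $\{w=0\}$ contributes at most $1$. ∎

### B.3 Proof of Lemma 4

**From rules to rounding maps.** For a given rule, let $\phi_i(y)=p_i\,\mathbb E[\hat g\mid I=i,\ g_i=y]$. Set it to zero if $p_i=0$ or the expectation is undefined. The mean of the rule, when it exists, is $\sum_i\phi_i(g_i)$.

For $i\in U$, subtract the two identities that define local unbiasedness. This gives $\phi_i(h_i+v)-\phi_i(h_i)=v$ for almost every $\|v\|<\eta$. Hence, for any fixed vector $z$, the point $h_i$ is stable for

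$$Q_i(y)=y-\phi_i(y)+p_iz.$$

Let $z$ range over an $\eta$-net of the ball of radius $Na_+$, with at most $(1+2Na_+/\eta)^d$ points.

**The budget.** For a fixed rule and a fixed $z$, the variables $w_i=w_{Q_i}(h_i)$ are independent. Lemma 3 gives

$$\mathbb E\prod_i(1+\sqrt2\eta w_i)^{d-2}\le(d+1)^Ne^{N(d-2)\eta^2/a_-^2}.$$

Apply Markov's inequality and a union bound over rules and net points. With probability at least $1-e^{-N}$, the first inequality of (5) holds for all of them.

**The variance.** We may assume $V<\infty$. Put $g=\sum_ih_i$, and choose a net point with $\|z-g\|\le\eta$. Jensen's inequality and Cauchy–Schwarz give

$$V\ge\sum_{i:p_i>0}\frac{\|\phi_i(h_i)-p_ig\|^2}{p_i}\ge\Big(\sum_i\|\phi_i(h_i)-p_ig\|\Big)^2.$$

Therefore $\sqrt V\ge\sum_i\|h_i-Q_i(h_i)\|-\eta$. For $i\in U$, stability gives $\|h_i-Q_i(h_i)\|\ge D(a_i,w_i)$. ∎

### B.4 Proof of Theorem 2

Put $\gamma=\delta^2/6$ and $r=\gamma^2\delta r_t/6$. We choose $c$ last. Since $2\le t\le e^{c\nu}$, both $N$ and $d$ are at least $(\ln2)/c$, so they are large when $c$ is small.

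**Step 1: few queries are close to $x_t$.** The full gradient is a constant vector $g$ with $\|g\|\ge\delta NG$. For $s<t$, let $\Gamma_s=\sum_{u=s}^{t-1}\alpha_u$. Then $x_t-x_s=Y_s-Z_s$, where

$$Y_s=-\Gamma_sg+\tau\sum_{u=s}^{t-1}\xi_u,\qquad Z_s=\sum_{u=s}^{t-1}\alpha_u(\hat g^u-g).$$

Put $y_s^2=\Gamma_s^2\|g\|^2+2\tau d\Gamma_s$. For $Y\sim\mathcal N(\mu,vI_d)$ we have $\mathbb Ee^{-\|Y\|^2/(2v)}=2^{-d/2}e^{-\|\mu\|^2/(4v)}$. Conditioning on the instance and applying Markov's inequality gives

$$\mathbb P(\|Y_s\|<y_s/2)\le e^{-d/5}.$$

For SGD this probability is zero.

Unbiasedness makes the summands of $Z_s$ orthogonal, so $\mathbb E\|Z_s\|^2\le KN^2G^2\alpha_s\Gamma_s$. Assumption 3 gives $\Gamma_s\ge(t-s)\alpha_t\ge(t-s)s\alpha_s/t$. Hence

$$\mathbb P\big(\|Z_s\|>\delta NG\Gamma_s/4\big)\le\frac{16K}{\delta^2}\Big(\frac1s+\frac1{t-s}\Big).$$

Outside these two events, $\|x_t-x_s\|\ge y_s/4$. This is at least $r$ when $t-s\ge\gamma^2N$. For small $c$, the expected number of $s<t$ with $\|x_t-x_s\|<r$ is therefore at most

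$$\gamma^2N+te^{-d/5}+32K\delta^{-2}(1+\ln t)\le2\gamma^2N.$$

Let $U_0$ be the set of examples not queried before time $t$ at any point closer than $r$ to $x_t$. By Markov's inequality, $|U_0|\ge(1-\gamma)N$ with probability at least $1-2\gamma$.

**Step 2: local unbiasedness on $U_0$.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ up to $1/16$ and $0$ from $1/4$ on. For $y\in\mathbb Q^d$ and $v\in\mathbb R^{d-1}$, define

$$\psi_{y,v}(x)=\chi\big(\|x-y\|^2/r^2\big)\,\langle(0,v),x-y\rangle.$$

For a universal $C_0$, we have $\|\nabla\psi_{y,v}\|\le C_0\|v\|$ and $\|\nabla^2\psi_{y,v}\|_{\rm op}\le C_0\|v\|/r$. Set

$$\epsilon=\min\{\gamma^2\delta^2/2,\ 1/(4C_0)\},\qquad\eta=\min\{Lr/C_0,\ \epsilon G\}.$$

The gradients in (6) have norm at most $G/\sqrt2$. So for $\|v\|<\eta$, replacing $f_i$ by $f_i+\psi_{y,v}$ preserves Assumptions 1 and 2.

Run the original and perturbed instances with the same randomness. Let $E_{i,y}$ be the event that, in the original run, $\|x_t-y\|<r/4$ and $f_i$ was not queried within $r/2$ of $y$ before time $t$.

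On this event the two runs have the same past, so they select the same rule at time $t$. Their inputs to that rule differ only in that $h_i$ becomes $h_i+v$. For each fixed $(h,i,y,v)$, the rule is therefore unbiased on both inputs, almost surely on $E_{i,y}$.

By Fubini's theorem and countability, almost surely this holds for every $(i,y)$ for which $E_{i,y}$ occurs, and for almost every $\|v\|<\eta$. If $i\in U_0$, then $E_{i,y}$ occurs for any rational $y$ with $\|x_t-y\|<r/4$.

View each rule as a rule in $\mathbb R^{d-1}$, by fixing the first input coordinate to $a_I$ and dropping the first output coordinate. This does not increase its mean squared error. We have shown that the selected rule is almost surely locally unbiased at $(h,i)$ for all $i\in U_0$.

**Step 3: conclusion.** Condition on the seed, which is independent of $h$, and apply Lemma 4 in dimension $d-1$. The lower bound on $b$ and the choice of $\eta$ give

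$$\kappa\le C_1\frac bd+\frac{\gamma^2\eta}{2G},$$

where $C_1$ depends only on $\delta$. In particular, $\kappa\le\gamma$ for small $c$.

By (5), all but $\gamma N$ indices satisfy $\ln(1+\sqrt2\eta w_i)\le\kappa/\gamma$. Since $e^x-1\le2x$ on $[0,1]$, these indices have

$$w_i\le W+\gamma/G,\qquad W=\frac{2C_1b}{\gamma d\eta}.$$

Now use Step 1 and $D(a,w)\ge(1/a+w)^{-1}$. With probability at least $1-2\gamma-e^{-N}\ge1-3\gamma$, there is a set $U'$ of at least $(1-2\gamma)N$ indices such that

$$\sqrt{V_t}\ge\sum_{i\in U'}\Big(\frac1{a_i}+\frac\gamma G+W\Big)^{-1}-\eta.\tag{7}$$

*Case $W\le\gamma/G$.* Each term in (7) is at least $(1-\gamma)a_i$. The omitted $a_i$ sum to at most $\gamma NG\le(\gamma/\delta)\sum_ia_i$, and $\eta\le\gamma\sum_ia_i$. So $\sqrt{V_t}\ge(1-2\gamma/\delta)\sum_ia_i$ on this event. Consequently,

$$\mathbb EV_t\ge(1-3\gamma)(1-4\gamma/\delta)\Big(\sum_ia_i\Big)^2\ge(1-\delta)\Big(\sum_ia_i\Big)^2.$$

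*Case $W>\gamma/G$.* Then $\eta<2C_1cG/\gamma^2$, which is below $\epsilon G$ for small $c$. Hence $\eta=Lr/C_0$. Each term in (7) is at least $W^{-1}(2+1/(\gamma\delta))^{-1}$. Thus $\sqrt{V_t}\ge c_1N\eta d/b-\eta$, where $c_1>0$ depends only on $\delta$.

For small $c$, this is at least $c_1N\eta d/(2b)$. Squaring, taking expectations and decreasing $c$ once more gives $\mathbb EV_t\ge c\,(NLr_t\,d/b)^2$. ∎

## Appendix C An exact law for a single step

### C.1 Proof of Theorem 3

The hypotheses give $\eta=\Theta(b/d)\to0$, and eventually $\eta\ge1/d$. We use three elementary facts.

1. For $u\ge1$, we have $\Psi(a,u\beta)\ge\Psi(a,\beta)/u$, because $D(a,w/u)\le uD(a,w)$.
2. By Jensen's inequality, $\Psi(a,\beta)\ge(1/\min_ia_i+\beta)^{-1}$. This is bounded away from zero.
3. Replacing $w$ by $\min\{w,\eta^{-1/2}\}$ increases $D(a,w)$ by at most $\sqrt\eta$.

**Lower bound.** Fix a list and an encoder, and choose $h$ for which the conclusion of Lemma 4 holds. The selected rule has $U=[N]$. By the hypotheses,

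$$\kappa=(1+o(1))\frac{b\ln2}d=(1+o(1))\sqrt2\,\eta\beta.$$

Put $\tilde w_i=\min\{w_i,\eta^{-1/2}\}$. Then $\ln(1+\sqrt2\eta\tilde w_i)\ge\sqrt2\eta\tilde w_i/(1+\sqrt{2\eta})$, so (5) gives $\frac1N\sum_i\tilde w_i\le(1+o(1))\beta$. Using the three facts,

$$\frac{\sqrt V}N\ge\Psi\big(a,(1+o(1))\beta\big)-\sqrt\eta-\frac\eta N\ge(1-o(1))\,\Psi(a,\beta).$$

**Upper bound.** Fix $\gamma\in(0,1)$. Take weights attaining $\Psi(a,(1-\gamma)\beta)$, and truncate them at $\eta^{-1/2}$ to obtain $w_i$.

Use the code of Lemma 1 for each example. Uniformly in $i$, its parameter satisfies $\lambda_i=(1+o(1))\eta w_i+o(\eta)$ and $\lambda_i\to0$. The natural logarithm of the number of tag sequences is therefore at most

$$(1+o(1))\sqrt2\,d\eta\sum_iw_i+o(Nb)\le(1-\gamma+o(1))\,Nb\ln2.$$

Round the outputs of the codes to $(\eta/\sqrt d)\mathbb Z^d$. Their sum $S$ then takes $O(d\log(Nd))=o(Nb)$ bits. Eventually the tags and $S$ together fit in $Nb$ bits.

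For every admissible $g$, the tagged map recovers $q_i$ exactly, and

$$\|g_i-q_i\|\le D_i:=D(a_i,w_i)+3\eta.$$

The rule (3) with $p_i\propto D_i$ is unbiased and has variance at most $(\sum_iD_i)^2$. Hence

$$\frac{\sqrt{V(a,\eta,b)}}N\le\Psi\big(a,(1-\gamma)\beta\big)+o(1)\le\frac{\Psi(a,\beta)}{1-\gamma}+o(1).$$

Letting $\gamma\to0$ completes the proof. ∎
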